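# Beyond three quarters for weighted 2-path partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of partitioning a complete graph on $3k$ vertices with non-negative edge weights into $k$ paths of length 2 of maximum total weight. For every fixed $\epsilon>0$ we give a deterministic polynomial-time algorithm with approximation ratio $25/33-\epsilon$, which exceeds $.757$ for small $\epsilon$. This improves on the ratios $7/12$ of Bar-Noy, Peleg, Rabanca and Vigan (2018) and $10/17$ of Zhao and Xiao (2025), and on the ratio $2/3-\epsilon$ implied by the 3-Set Packing algorithm of Wang, Yu and Yu (2026). It also exceeds the ratio $3/4$ known for weights in $\{0,1\}$.

*Keywords:* Graph partitioning, Path packing, Local search, Approximation algorithms

## 1. Introduction

Let $G$ be a complete graph on $n=3k$ vertices with non-negative rational edge weights $w$. A *2-path* is a path with two edges. Its middle vertex is its *center*, and its other two vertices are its *leaves*. In the Maximum Weight 2-Path Partition (M2PP) problem we must cover the vertices of $G$ by $k$ disjoint 2-paths whose total weight is as large as possible.

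Our main result is a $(25/33-\epsilon)$-approximation algorithm for M2PP.

The problem also appears under the names Maximum 2-Path Packing and Maximum Weight 3-Path Packing. Here we reserve the word *packing* for an edge set whose components are single edges and 2-paths. A packing need not cover all vertices, and it may have more than $k$ components.

### 1.1. Related work

M2PP is NP-hard even for weights in $\{0,1\}$ [6]. Hassin and Rubinstein [7] obtained the ratio $35/67-\epsilon$ with a randomized algorithm, and Tanahashi and Chen [8] obtained $.5265-\epsilon$ deterministically. Bar-Noy, Peleg, Rabanca and Vigan [2] used matchings to reach $7/12$ for general weights and $3/4$ for weights in $\{0,1\}$. Zhao and Xiao [12] repaired a gap in the analysis of the first of these algorithms and raised the ratio to $10/17$. One of their subroutines is the $2/3$-approximation of Babenko and Gusakov [1] for finding a packing of maximum weight, a problem known as weighted 2-Star Packing.

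M2PP is a special case of weighted 3-Set Packing. For that problem Berman [4] introduced local search on squared weights. Later improvements include the ratios $1/1.786$ of Thiery and Ward [9], $1/1.6908$ of Tong and Xu [10], and $2/3-\epsilon$ of Wang, Yu and Yu [11]. The last is the best ratio for M2PP that we know of in the literature.

### 1.2. Contribution

We prove the following in Sections 3–5.

**Theorem 1.** *For every fixed $\epsilon>0$, M2PP has a deterministic polynomial-time $(25/33-\epsilon)$-approximation algorithm.*

The degree of the polynomial grows very quickly with $1/\epsilon$. Thus we improve both of the M2PP ratios of [2], but not the running time.

The guarantee is better than the standard set packing LP can certify. Take three disjoint 4-cycles of unit weight and give all other edges weight zero. The optimum is 6, whereas taking each 2-path of each cycle to the extent $1/3$ has value 8.

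Given any graph on $n$ vertices, we can add $2n$ vertices and give all missing edges weight zero. Every packing of the original graph then extends to a 2-path partition, which gives the following.

**Corollary 2.** *For every fixed $\epsilon>0$, 2-Star Packing with non-negative edge weights has a deterministic polynomial-time $(25/33-\epsilon)$-approximation algorithm.*

The algorithm guesses how many edges of the optimum lie above each of several weight thresholds. It then uses local search to reach a fixed fraction of all these counts at once. As a result, the analysis may measure weights through a concave function chosen *after* the local optimum is known. We let this function depend on the Lagrange multiplier of the constraint that there be only $k$ paths.

Several ingredients have precedents. Guessing a sorted weight vector at geometrically spaced ranks is standard in ordered optimization [5], and working with powers of the weights goes back to [4]. The closest work is [11]. It splits the weights of a local optimum into transfers and residuals, removes the error of bounded depth by averaging, and applies Hölder's inequality. Section 4 constructs a similar decomposition by weight reductions in the style of the local ratio method [3]. Our decomposition also covers exchanges that keep part of an old path and attach a new edge to it.

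## 2. Preliminaries

Write $t^+=\max\{t,0\}$, and let $\nu(A)$ be the number of components of a packing $A$. Deleting edges never increases $\nu$. We use the constants
$$\alpha=25/33,\qquad \gamma=10/11,\qquad \beta=.9783,\qquad \delta=.045 .$$

For a non-negative vector $x$ let $\|x\|=(\sum_i x_i^\gamma)^{1/\gamma}$. This function is increasing, symmetric, concave and positively homogeneous, and hence superadditive. For triples, $M(x)=\|x\|/3^{1.1}$ is the power mean. We use Hölder's inequality in the form
$$\sum_i c_ix_i^\gamma\le\Big(\sum_i c_i^{11}\Big)^{1/11}\Big(\sum_i x_i\Big)^\gamma .$$
Since $2^\gamma(1+\beta^{11})^{1/11}<1.98$, it gives
$$s^\gamma+\beta t^\gamma\le1.98\Big(\frac{s+t}2\Big)^\gamma\qquad(s,t\ge0).\tag{1}$$

For a parameter $\lambda\ge0$ and for $t\ge0$, define
$$\xi(t)=\min\Big\{\frac32t,\ \frac43t+\frac\lambda{12},\ t+\frac{5\lambda}{12}\Big\},\qquad h(t)=\xi(t)^\gamma .$$
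The breakpoints of $\xi$ are $\lambda/2$ and $\lambda$. The function $h$ is increasing, concave and subadditive, and $t^\gamma\le h(t)\le1.5\,t^\gamma$.

Let $A$ and $O$ be packings whose edges carry non-negative weights $\omega$. An edge that lies in both has a separate weight in each. An *exchange* is a pair $D\subseteq A$, $I\subseteq O$ such that $I$ is disjoint from $A\setminus D$ and $A'=(A\setminus D)\cup I$ is a packing. We call $A$ *$L$-stable* if every exchange with $|D|+|I|\le L$ satisfies
$$\omega(I)-\omega(D)\le\lambda\,(\nu(A')-\nu(A)).$$
Write $h(A)=\sum_{e\in A}h(\omega(e))$, and likewise for $O$. Sections 4 and 5 prove the following inequality.

**Theorem 3.** *For every $\epsilon>0$ there is an $L$ such that the following holds for all $\lambda\ge0$. If $A$ and $O$ consist of 2-paths, $A$ covers every vertex of $O$, and $A$ is $L$-stable, then $h(A)\ge(1-\epsilon)\,\alpha\, h(O)$.*

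## 3. A $(25/33-\epsilon)$-approximation algorithm for M2PP

Fix a rational $\epsilon\in(0,1/20]$ and take $L$ from Theorem 3. Let $k_0\ge C\ge\max\{L,1/\epsilon\}$ be large integer constants, specified below, and suppose that $k\ge k_0$. Put $N_1=C$ and $N_{j+1}=\lceil(1+\epsilon)N_j\rceil$. Let $m=O(\epsilon^{-1}\log k)$ be the last index with $N_m\le2k$.

Given thresholds $z_1\ge\dots\ge z_m\ge0$ and a packing $A$, let
$$A_j=\{e\in A:w(e)\ge z_j\},\qquad d_j=\big((\alpha-2\epsilon)N_j-|A_j|\big)^+,$$
$$\Psi(A)=\sum_{j=1}^m\Big(\frac{d_j}{N_j}\Big)^2+\frac m{\epsilon^2}\Big(\frac{(\nu(A)-k)^+}k\Big)^2 .$$

**Procedure Search$(z_1,\dots,z_m)$.**

1. Start with $A=\emptyset$.
2. While some packing $A'$ has $|A\triangle A'|\le L$ and $\Psi(A')\le\Psi(A)-1/k^2$, replace $A$ by $A'$.
3. Keep the $k$ heaviest components of $A$, or all of them if there are fewer. Complete them arbitrarily to a 2-path partition.

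We always have $\Psi(A)\le\Psi(\emptyset)\le m$. Hence there are at most $mk^2$ iterations, and $\nu(A)\le(1+\epsilon)k$. Step 3 therefore retains weight at least $w(A)/(1+\epsilon)$.

**Lemma 4.** *Suppose that a 2-path partition $O$ has at least $N_j$ edges of weight at least $z_j$, for every $j$. Then after Step 2 we have $|A_j|\ge(\alpha-3\epsilon)N_j$ for every $j$.*

**Proof.** Sort the edges of $O$ by decreasing weight, and let $O_j$ consist of the first $N_j$. Put
$$J=\{j:|A_j|\le2N_j\},\qquad \mu_j=\frac{2d_j}{N_j^2},\qquad \lambda=\frac{2m(\nu(A)-k)^+}{(\epsilon k)^2}.$$
For $e\in A$ define
$$f(e)=\sum_{j:\,e\in A_j}\mu_j,\qquad \eta(e)=\sum_{j\in J:\,e\in A_j}\frac L{N_j^2}+\frac{2Lm}{(\epsilon k)^2}.$$
For $e\in O$ use the same definitions with $O_j$ in place of $A_j$.

Consider an exchange with $1\le|D|+|I|\le L$. For $j\notin J$, the $j$th term of $\Psi$ vanishes at both $A$ and $A'$. For $j\in J$ we have $|A'_j|\ge|A_j|-\Delta_j$, where $\Delta_j=|D\cap A_j|-|I\cap O_j|$. Moreover,
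$$\Delta_j^2\le L(|D\cap A_j|+|I\cap O_j|),\qquad(\nu(A')-\nu(A))^2\le L(|D|+|I|).$$
Apply $((t+\Delta)^+)^2\le(t^+)^2+2t^+\Delta+\Delta^2$ to each term of $\Psi$. Since $\Psi(A')>\Psi(A)-1/k^2$, we obtain
$$\sum_{e\in I}(f(e)-\eta(e))-\sum_{e\in D}(f(e)+\eta(e))\le\lambda(\nu(A')-\nu(A)).$$
Set $\omega=f+\eta$ on $A$ and $\omega=(f-\eta)^+$ on $O$. Dropping from $I$ the edges with $f\le\eta$ does not increase $\nu(A')$. Hence $A$ is $L$-stable.

Next we pad $A$ with edges of $\omega$-weight zero. The number of uncovered vertices equals the number of single-edge components plus $3(k-\nu(A))$. Extend every single edge to a 2-path, using uncovered vertices while they last and new vertices afterwards. If uncovered vertices remain, then $\nu(A)<k$ and $\lambda=0$, and we group them into 2-paths.

The padding changes $\nu(A)$ only when $\lambda=0$, and removing padding edges from the result of an exchange does not increase $\nu$. So the padded packing is still $L$-stable. Theorem 3 and the subadditivity of $h$ give
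$$(\alpha-\epsilon)\sum_{e\in O}h(f(e))\le\sum_{e\in A}h(f(e))+E,\tag{2}$$
where $E$ is the sum of $h(\eta(e))$ over the original edges of $A$ and the edges of $O$. We have
$$E\le4.5\,L^\gamma\sum_jN_j^{-9/11}+6k\Big(\frac{2Lm}{(\epsilon k)^2}\Big)^\gamma .$$
The $N_j$ grow geometrically, so we can choose $C$ and $k_0$, depending only on $\epsilon$, such that $E\le\epsilon^2$.

Let $H_j=h(\sum_{i\ge j}\mu_i)-h(\sum_{i>j}\mu_i)$ and $Z=\sum_jH_jN_j$. The sets $O_j$ are nested, and so are the sets $A_j$. Also, $H_j>0$ only if $d_j>0$. Therefore
$$\sum_{e\in O}h(f(e))=Z,\qquad\sum_{e\in A}h(f(e))=\sum_jH_j|A_j|\le(\alpha-2\epsilon)Z .$$
Now (2) gives $Z\le\epsilon$. If some $d_j$ exceeded $\epsilon N_j$, we would have $Z\ge N_j\mu_j^\gamma\ge(2\epsilon)^\gamma>\epsilon$, a contradiction. ∎

**Proof of Theorem 1.** Solve instances with fewer than $k_0+5C$ paths by exhaustive search. Otherwise enumerate all choices for the set $Q$ of the $5C$ heaviest paths of an optimal solution, and remove the vertices of $Q$.

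Let the remaining graph have $3k$ vertices and maximum edge weight $w_{\max}$. Let $\Gamma$ consist of $0$ and those numbers $w_{\max}(1+\epsilon)^{-i}$, $i=0,1,\dots$, that are at least $\epsilon w_{\max}/k$. Run Search for every non-increasing sequence of $m$ thresholds from $\Gamma$, add $Q$ to the result, and return the best partition found. There are at most $2^{m+|\Gamma|}=k^{O(1/\epsilon)}$ sequences, so the total time is polynomial.

Consider the correct $Q$, and let $O$ be the rest of the optimum. Then $w(O)\ge w_{\max}$, so rounding the edge weights of $O$ down to $\Gamma$ leaves weight at least $(1-3\epsilon)w(O)$. The $C$ heaviest edges of $O$ together weigh at most $w(Q)/5$.

Let $z_j$ be the rounded weight of the edge of rank $N_j$ in $O$, and let $z_{m+1}=0$. Since $N_{j+1}\le(1+2\epsilon)N_j$,
$$(1-3\epsilon)w(O)-\frac{w(Q)}5\le\sum_jz_j(N_{j+1}-N_j)\le(1+2\epsilon)\sum_j(z_j-z_{j+1})N_j .$$
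For these thresholds Lemma 4 gives
$$w(A)\ge\sum_j(z_j-z_{j+1})|A_j|\ge(\alpha-3\epsilon)\sum_j(z_j-z_{j+1})N_j .$$
The output therefore weighs at least $\frac45w(Q)+(\alpha-9\epsilon)w(O)$. As $4/5>\alpha$, rescaling $\epsilon$ finishes the proof. ∎

## 4. From stability to prices

From now on $A,O,\omega,\lambda$ are as in Theorem 3, with $L\ge2$. The words *leaf* and *center* refer to $A$ unless we say otherwise.

### 4.1. Items, players and plans

A path of $A$ is *shared* if its center is also a center of $O$, and *ordinary* otherwise. We apply the same words to its center.

Each path $S$ of $A$ has three *items*: its two edges and a *bond* $b_S$. Each item $i$ has a *residual* $r(i)$. If the edges of $S$ weigh $a$ and $a'$, the initial residuals are as follows.

| | first edge | second edge | bond |
|---|---|---|---|
| shared | $a$ | $a'$ | $0$ |
| ordinary | $(a-\lambda)^+$ | $(a'-\lambda)^+$ | $\min\{a,\lambda\}+\min\{a',\lambda\}-\lambda$ |

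Stability under the deletion of $S$ gives $a+a'\ge\lambda$, so all residuals are non-negative.

We divide the edges of $O$ among *players*, each of which has some *options*. Let $u\,c\,v$ be a path of $O$ with middle vertex $c$.

If $c$ is a leaf, the whole path is one *path player*. It has the following options, where $z\in\{u,v\}$.

- Insert both edges and *take* all three vertices. The value is $\omega(cu)+\omega(cv)-\lambda$.
- Insert $cz$ and take $c$ and $z$. The value is $\omega(cz)-\lambda$.
- If $z$ is a center, insert $cz$, take $c$, and *replace* either one of the two edges of $A$ at $z$. The value is $\omega(cz)-\lambda$.

If $c$ is a center, then $cu$ and $cv$ are separate *edge players*. We match them arbitrarily with the two edges of $A$ at $c$. The only option of $cz$ inserts $cz$, takes $z$, and replaces the matched edge at $c$. Its value is $\omega(cz)$.

Each player has a *fee* $\Pi$, initially zero. A *plan* consists of a set $X$ of items and at most one option for each player, subject to two conditions.

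- **(P1)** $X$ contains the edge at each taken leaf, all three items at each taken center, and each replaced edge.
- **(P2)** If an edge of $S$ lies in $X$ and is not replaced, then $b_S\in X$.

A player with a chosen option is *active*. The *profit* of a plan is the total value of its options, minus the fees of the active players, minus $r(X)$. The current residuals and fees are *$t$-safe* if no plan with $|X|\le t$ has positive profit.

**Lemma 5.** *The initial state is $(L/4)$-safe.*

**Proof.** Given a plan, let $I$ be the set of inserted edges and $D$ the set of edges in $X$. If an ordinary path has exactly one edge in $X$, that edge is not replaced, and the other edge weighs less than $\lambda$, add the other edge to $D$ as well.

Taken vertices lose all their edges of $A$. A center at which an edge is replaced ends with degree at most two, and its neighbors end with degree one. Hence $(D,I)$ is an exchange. There are at least as many taken vertices as inserted edges, so $|D|,|I|\le2|X|$.

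Let $\chi_S=1$ if $S$ is ordinary and either loses both edges or has an edge replaced. Let $\chi_S=0$ otherwise. Then $\nu(A')-\nu(A)$ is at most the number of active path players minus $\sum_S\chi_S$. By stability, the total value of the options is at most $\sum_S(\omega(D\cap S)-\lambda\chi_S)$.

It remains to bound the term of $S$ by the total residual of its items in $X$. This is clear if $S$ is shared or has no edge in $X$. Otherwise there are three cases.

- Both edges lie in $X$. At most one is replaced, so $b_S\in X$, and both quantities equal $a+a'-\lambda$.
- Only one edge, of weight $a$, lies in $X$, and it is replaced. The term is $a-\lambda\le(a-\lambda)^+$.
- Only one edge, of weight $a$, lies in $X$, and it is not replaced. Then $b_S\in X$, and both quantities equal $a-(\lambda-a')^+$. ∎

### 4.2. Payments

The *price* $p_v$ of a leaf is the total residual of its edge and the bond of its path. The price of a center is the total residual of all three items of its path. Put $q_v=0$ for a leaf. For a center, let $q_v$ be the smaller residual of its two edges.

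An option has a *cost* and a *reduced cost* at each vertex it uses. These are $p_v$ and $q_v$ if it takes $v$. They are $r(e)$ and $0$ if it replaces $e$ at $v$. The *surplus of the option at $v$* is
$$\text{value}-\Pi-(\text{reduced cost at }v)-(\text{total cost at its other vertices}).$$

Fix $\theta\in(0,1)$. A player whose edges have total weight $W$ is *unsettled* if one of its surpluses exceeds $\theta W$. Such a player chooses an option and a vertex $v$ with this property, and *pays* $\theta W$ at $v$. This means that its fee rises by $\theta W$ and that the following items lose $\theta W$ in total, each being exhausted before the next is touched.

- If the option replaces an edge at $v$: that edge.
- If it takes the leaf $v$: the edge at $v$, then the bond.
- If it takes the center $v$: the edge of larger residual, then the other edge, then the bond.

In a 9-safe state these items have enough residual. Indeed, the option alone forms a plan with at most nine items, whose total residual is at most the sum of the option's costs. So the surplus at $v$ is at most the cost at $v$.

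**Lemma 6.** *Suppose the state is $t$-safe with $t\ge9$. Let some unsettled players pay, no two of which meet the same path of $A$. Then the new state is $(t/1000)$-safe.*

**Proof.** Split the payments into three steps. In a step, each payer lowers one item $i$ by some $\sigma\ge0$ and raises its fee by $\sigma$. We show that a step divides the safety parameter by at most 10.

Consider a plan. A payer's step raises the profit only if $i\in X$ and the payer is inactive, and then it raises it by $\sigma$. For each such payer, add its chosen option to the plan. At the vertices other than $v$, add the items counted in the option's costs. At $v$, the following suffices for (P1) and (P2).

- If $i$ is the replaced edge, or is the edge at the taken leaf $v$, add nothing.
- If $i$ is the bond, add the required edges. Their residuals are already zero.
- If $v$ is a taken center and $i$ is an edge, add the other edge. Its residual is at most the value that $q_v$ had before the payment. Only this player can replace an edge at $v$, and it was inactive, so the bond is already in $X$ by (P2).

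The surplus exceeded the whole payment. Hence, measured before the step, this addition raises the profit by at least $\sigma$. It adds at most nine items, none of them on a path met by another payer.

The enlarged plan thus has at most $10|X|$ items. Its profit before the step is at least the profit of the original plan after the step. ∎

**Lemma 7.** *If $L$ is large enough in terms of $\theta$, then there are a state reached by payments and weights $\hat\omega\ge0$ on $O$ such that*
$$\sum_{e\in O}h(\hat\omega(e))\ge(1-\theta-3\theta^\gamma)\,h(O),$$
*and no surplus is positive when the values are computed from $\hat\omega$.*

**Proof.** A player meets at most three paths of $A$, and a path meets at most four players. We can therefore color the players with ten colors so that players meeting a common path get different colors.

In a *round*, go through the colors in order and let the currently unsettled players of each color pay. Perform $R=\lceil\theta^{-2}\rceil$ rounds. By Lemmas 5 and 6 this is possible if $L\ge36\cdot10^{30R}$.

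A fee never exceeds $W$, so each player pays at most $1/\theta$ times. Residuals only decrease, so a player that is unsettled at the start of a round pays during that round. Hence, at the start of some round, the unsettled players account for at most $\theta h(O)$ of $h(O)$. Take the state at that moment.

Put $\hat\omega=0$ on the edges of unsettled players, and $\hat\omega(e)=(\omega(e)-\theta W)^+$ on all other edges. Each option of an unsettled player now has non-positive value. The value of any other option drops by at least $\theta W$ or becomes non-positive. So no surplus is positive.

Finally, each edge of a settled player loses at most $h(\theta W)\le1.5\,\theta^\gamma h(W)$ in $h$-value. A player has at most two edges, and $h(W)$ is at most the sum of their $h$-values. This gives the stated bound. ∎

## 5. The charging argument

Fix the state given by Lemma 7. Let $\pi_v$ be the total amount paid at $v$, and put
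$$\psi_v=p_v+2\pi_v .$$
For an edge $e$ of $A$, let $y_e$ be $r(e)$ plus twice the amount that $e$ lost through payments made at its center.

An ordinary center $v$ is *thick* if $q_v>0$, and *thin* otherwise. A bond is lowered only after an edge of its path is exhausted. At a thick center, therefore, both edges weigh more than $\lambda$, the bond still has residual $\lambda$, and
$$p_v\ge2q_v+\lambda .\tag{3}$$

For $t\ge0$ let
$$g(t)=\xi(t+\lambda/2)=t+\tfrac{11}{12}\lambda-\tfrac13(\lambda/2-t)^+ .$$
Define
$$x_v=\begin{cases}g(\psi_v)&\text{if $v$ is a leaf,}\\ g(\psi_v)-\delta(\psi_v-\lambda)^+&\text{if $v$ is thin,}\\ \frac{23}{12}\lambda+\beta^{1.1}\,\|(\psi_v-\lambda-q_v,\ q_v)\|&\text{if $v$ is thick.}\end{cases}$$
The *credit* of such a vertex is $x_v^\gamma$. The credit of a shared center with edges $e,e'$ is
$$\beta(y_e^\gamma+y_{e'}^\gamma)-1.06\,\lambda^\gamma .$$

**Lemma 8.** *A path of $A$ with edge weights $a\ge a'$ has total credit at most $1.98\,(h(a)+h(a'))$.*

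**Lemma 9.** *A path of $O$ with edges $e_1,e_2$ has total credit at least $1.5\,(h(\hat\omega(e_1))+h(\hat\omega(e_2)))$.*

**Proof of Theorem 3.** Vertices outside $O$ have non-negative credit. Summing Lemmas 8 and 9 over all paths and using Lemma 7 gives
$$1.5\,(1-\theta-3\theta^\gamma)\,h(O)\le1.98\,h(A).$$
Since $1.5/1.98=\alpha$, it suffices to take $\theta$ small enough. ∎

### 5.1. Proof of Lemma 8

Let the path have center $d$ and edges $e=dl$ and $e'=dl'$, of weights $a$ and $a'$.

**Case 1: $d$ is shared.** Here $\psi_l+y_e=2a$, so (1) gives
$$x_l^\gamma+\beta y_e^\gamma\le1.98\,(a+11\lambda/24)^\gamma,$$
and similarly for $e'$. This settles the case $\lambda=0$.

Otherwise scale to $\lambda=1$ and let $\Delta(t)=(t+11/24)^\gamma-h(t)$. It suffices to show $\Delta(a)+\Delta(a')\le.535$. The function $s^\gamma$ has slope less than 1 for $s\ge3/4$. Hence
$$\Delta(t)\le\tfrac1{24}+\tfrac13(1-t)^+\qquad(t\ge1/2).$$
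If $a'\ge1/2$, the sum is at most $5/12$. If $a'<1/2$, then $a\ge1-a'$ gives $\Delta(a)\le1/24+a'/3$. Subadditivity and a tangent bound give
$$\Delta(a')\le(11/24-a'/2)^\gamma\le.493-a'/3 .$$
The sum is again at most $.535$.

**Case 2: $d$ is thick.** We have $\psi_d-\lambda=y_e+y_{e'}$ and $q_d\le\min\{y_e,y_{e'}\}$. Also $(2\beta)^{1.1}>23/11$. Concavity and superadditivity give
$$x_d\le\tfrac{23}{12}\lambda+\beta^{1.1}\|(y_e,y_{e'})\|\le\beta^{1.1}\,\big\|\big(y_e+\tfrac{11}{12}\lambda,\ y_{e'}+\tfrac{11}{12}\lambda\big)\big\| .$$
Since $\psi_l+y_e=2a-\lambda$, we have $x_l+(y_e+\frac{11}{12}\lambda)=2\xi(a)$. The same holds for $e'$. Now apply (1) to each edge.

**Case 3: $d$ is thin.** If $a<\lambda$, replace $(a,a')$ by $(\lambda,a+a'-\lambda)$. This preserves the initial residuals and, by concavity, does not increase $h(a)+h(a')$. So assume $a\ge\lambda$.

The bond has initial residual $B_0=\min\{a',\lambda\}$ and current residual $B\in[0,B_0]$. Each edge occurs in two prices and the bond occurs in three. Therefore
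$$\psi_l+\psi_d+\psi_{l'}=2(a+a'-\lambda)+B,\qquad\psi_{l'}\le2a'-B.\tag{4}$$
Write $\xi'=\xi(a')$.

*Case 3a: $\xi(a)=R\xi'$ with $1\le R\le2.5$.* By (4),
$$x_l+x_d+x_{l'}\le2\xi(a)+2a'+B_0-\tfrac1{12}\lambda\le\big(2R+\tfrac{35}{17}\big)\xi' .$$
For the last step it is enough to compare the two sides at $a'=0$ and $a'=\lambda$, and their slopes beyond $\lambda$. By concavity it remains to show that
$$3\Big(\frac{2R+35/17}3\Big)^\gamma-1.98\,(R^\gamma+1)\le0 .$$
The derivative of the left side is $R^{\gamma-1}$ times an increasing function of $R$. So the maximum is attained at $R=1$ or $R=2.5$, where the values are below $-.011$ and $-.003$.

*Case 3b: $\xi(a)>2.5\,\xi'$.* Put $T=\psi_l+\psi_d$ and $t=\psi_{l'}$. Since $x_d\le.955\,\psi_d+(\frac{11}{12}+.045)\lambda$ and $g(0)=\frac34\lambda$,
$$x_l+\frac{x_d}{.955}+\frac{g(0)}{.825}\le T+\frac{17}6\lambda .$$
As $.955^{10}+.825^{10}<\beta^{11}$, Hölder's inequality gives
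$$x_l^\gamma+x_d^\gamma+g(0)^\gamma\le1.98\,h(\lambda+T/2).$$
By (4), $\lambda+T/2=a+(2a'+B-t)/2\ge a$. If $\lambda=a'=0$, we are done.

Otherwise put $Y=\max\{\frac{17}{12}\lambda,\ 2.5\,\xi'\}$ and $\mu=.9\,Y^{-1/11}$. Since $Y\le\xi(a)$, the slope of $1.98\,h$ beyond $a$ is at most $2\mu$. It therefore suffices to prove
$$\mu(2a'+B-t)+g(t)^\gamma-g(0)^\gamma\le1.98\,h(a').\tag{5}$$

Let $t_0=2a'-B_0$. Then $g(t_0)\ge\max\{\xi',\frac34\lambda\}\ge Y/2.5$. Also $g(t_0)\le\frac{17}{12}\lambda$ if $a'\le\lambda/2$, and $g(t_0)\le\xi(2a')\le2\xi'$ otherwise. Thus $g(t_0)\le Y$, and the right derivative $\sigma$ of $g^\gamma$ at $t_0$ lies in $[\mu,2\mu]$.

Passing from $(t_0,B_0)$ to $(t,B)$ raises the left side of (5) by at most $(\sigma-\mu)(t-t_0)-\mu(B_0-B)$. This is non-positive, because $t-t_0\le B_0-B$ by (4). So we need only show
$$2\mu B_0+g(t_0)^\gamma-g(0)^\gamma\le1.98\,h(a').\tag{6}$$
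From $B_0\le\frac{12}{17}\xi(B_0)$ and $Y\ge2.5\,\xi(B_0)$ we get $2\mu B_0\le1.17\,h(B_0)$.

If $a'\ge\lambda$, the left side of (6) is at most $(2\xi'-\frac{11}{12}\lambda)^\gamma+.84\,\lambda^\gamma$. Since $.84<\beta(11/12)^\gamma$, inequality (1) gives (6).

If $a'<\lambda$, scale to $\lambda=1$. Now $t_0=B_0=a'$, and
$$g(a')^\gamma-g(0)^\gamma\le.934\,\big(g(a')-\tfrac34\big)\le.81\,h(a').$$
The first inequality is a tangent bound. The second holds at $a'=0,\frac12,1$, and hence in between by the concavity of $h$. This proves (6). ∎

### 5.2. Proof of Lemma 9 for edge players

Consider an edge player $cz$ with $t=\hat\omega(cz)$, fee $\Pi$ and matched edge $e$. It is enough to prove
$$\beta y_e^\gamma+x_z^\gamma\ge1.5\,h(t)+.53\,\lambda^\gamma,$$
since the lemma follows by adding this inequality for the two players of the path. We have $1.5^{11}/1.6^{10}+.53^{11}/.59^{10}<1$. By Hölder's inequality it therefore suffices to show
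$$N:=\|(\beta^{1.1}y_e,\ x_z)\|\ge1.6\,\xi(t)+.59\,\lambda .\tag{7}$$
By definition $y_e+\psi_z=r(e)+p_z+2\Pi$. As no surplus is positive,
$$\Pi+p_z\ge t,\qquad\Pi+r(e)+q_z\ge t.\tag{8}$$

Suppose first that $z$ is not thick. Then $q_z=0$, and (8) gives $y_e+\psi_z\ge2t$. We may use the thin formula for $x_z$, since it is the smaller one. By concavity it suffices to consider $(y_e,\psi_z)=(2t,0)$ and $(0,2t)$. In both cases $N$ is concave in $t$ and has slope at least $1.91$. So it is enough to check (7) at $t=0,\lambda/2,\lambda$. In units of $\lambda$, the values are as follows.

| $t$ | $0$ | $1/2$ | $1$ |
|---|---|---|---|
| $N$ at $(2t,0)$, at least | .75 | 1.848 | 2.869 |
| $N$ at $(0,2t)$, at least | .75 | 1.916 | 2.871 |
| right side of (7), at most | .59 | 1.790 | 2.857 |

Now let $z$ be thick, and consider the three numbers $y_e$, $\psi_z-\lambda-q_z$ and $q_z$. By (3) and (8), their sum is at least $(3t-\lambda+\Pi)/2$, and any two of them sum to at least $t-\lambda-\Pi$. For $s_1\ge s_2\ge s_3\ge0$, superadditivity gives
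$$\|(s_1,s_2,s_3)\|\ge(s_1-s_2)+2^{1.1}(s_2-s_3)+3^{1.1}s_3\ge s_1+1.143\,(s_2+s_3).$$
For our three numbers this is at least $1.643\,t-.643\,\lambda$. Since $\beta^{1.1}>.976$, superadditivity now yields
$$N\ge\tfrac{23}{12}\lambda+.976\,(1.643\,t-.643\,\lambda)\ge1.6\,t+1.28\,\lambda,$$
which implies (7). ∎

### 5.3. Proof of Lemma 9 for path players

Let the path be $u\,c\,v$, where $c$ is a leaf. Its fee is $\Pi=\pi_c+\pi_u+\pi_v$. Define $s$ by
$$2s=\hat\omega(cu)+\hat\omega(cv)-\lambda,$$
and write $x=(x_c,x_u,x_v)$ and $\psi=(\psi_c,\psi_u,\psi_v)$. By the concavity of $h$ it suffices to prove
$$M(x)\ge\xi(s+\lambda/2).\tag{9}$$
In most cases we prove the stronger inequality
$$M(x)\ge s+\tfrac{11}{12}\lambda .\tag{10}$$

The option that inserts the whole path has no positive surplus. Thus, for each $z\in\{c,u,v\}$,
$$\Pi+q_z+\sum_{z'\ne z}p_{z'}\ge2s.\tag{11}$$
For $z\in\{u,v\}$, the single-edge options give $\Pi+\lambda+m_z\ge\hat\omega(cz)$. Here $m_z$ may be $p_c$ or $p_z$, and it may also be $q_z$ if $z$ is a center. For all these choices,
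$$2\Pi+\lambda+m_u+m_v\ge2s.\tag{12}$$

The rest of the proof uses only (3), (11) and (12). We treat $\lambda$, $s$ and the $p_z,q_z,\pi_z$ as numerical *data*, and keep fixed which formula defines each $x_z$. All entries other than $s$ are non-negative, (3) holds at thick positions, and $q_z=0$ elsewhere. On this cone $M(x)$ is concave and homogeneous. Consequently, (10) is preserved under non-negative combinations of data.

Put $\Sigma=\sum_z\psi_z$ and $K=\sum_z(\lambda/2-\psi_z)^+$. Call the data *loose* if $s\ge0$, (11) holds, and
$$\Sigma\ge\tfrac{10}3s+\tfrac23K .$$

**Claim.** *Loose data satisfy (10).*

**Proof.** Let $\kappa_z=(\lambda/2-\psi_z)^+$. Each of the three formulas gives
$$x_z\ge(1-\delta)\psi_z+\big(\tfrac{11}{12}\lambda-\tfrac13\kappa_z\big).$$
The power mean of the three terms $\frac{11}{12}\lambda-\frac13\kappa_z$ is at least $\frac{11}{12}\lambda-K/8$. By concavity this need only be checked when each $\kappa_z$ is $0$ or $\lambda/2$, and there it holds even for the geometric mean. By superadditivity it now suffices to show
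$$(1-\delta)M(\psi)\ge s+\tfrac3{16}\big(\Sigma-\tfrac{10}3s\big).\tag{13}$$

For $\Sigma\ge4s$, this follows from $(1-\delta)M(\psi)\ge.955\,\Sigma/3^{1.1}\ge.285\,\Sigma$.

Let $\frac{10}3s\le\Sigma\le4s$. Doubling (11) and using $2q_z\le p_z$ shows that $\psi_z\le2\Sigma-4s$ for each $z$. By symmetry and concavity,
$$M(\psi)\ge M(2\Sigma-4s,\ 4s-\Sigma,\ 0).$$
The right side is concave in $\Sigma$, so only the two endpoints need checking. We have already treated $\Sigma=4s$. At $\Sigma=\frac{10}3s$ we have $M(\frac83,\frac23,0)>1.048>1/.955$. This proves (13). ∎

We also need four special data. The first is $D_0$, with $\lambda=s=1$, all prices equal to 1, and $q=\pi=0$. It satisfies (10) with equality for all types of $u$ and $v$.

The other three have $\lambda=0$ and are listed below, with coordinates in the order $c,u,v$. They satisfy (10) however $\Pi$ is divided among the vertices. By concavity it suffices to check the three cases in which all of $\Pi$ is paid at one vertex.

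| | $u,v$ | $s$ | $\Pi$ | $p$ | $q$ | $\sum x_z^\gamma$ in the three cases, at least | $3s^\gamma$, at most |
|---|---|---|---|---|---|---|---|
| $D_1$ | leaf, thick | 2 | 1 | $(1,1,2)$ | $(0,0,1)$ | 5.67, 5.67, 5.6342 | 5.6336 |
| $D_2$ | thin, thick | $5/2$ | 2 | $(1,1,2)$ | $(0,0,1)$ | 7.23, 7.09, 7.16 | 6.91 |
| $D_3$ | thick, thick | 3 | 2 | $(1,2,2)$ | $(0,1,1)$ | 8.23, 8.16, 8.16 | 8.15 |

Each $D_i$ satisfies (11), and (3) at thick positions, with equality. Below we subtract multiples of the $D_i$ from the given data, dividing their fees in the same proportions as the given fee. We always subtract the largest multiple that keeps all entries other than $s$ non-negative.

It then suffices to prove (10) for the remainder. If the remainder has $s<0$, we raise $s$ to zero. This preserves the constraints and only strengthens (10).

**Case 1: exactly one of $u,v$ is thick, say $v$.** Write $q=q_v$, and let $p_1\le p_2$ be the prices of $c$ and $u$ in increasing order. By (11) and (12),
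$$\text{(a) }\ 2\Pi+\lambda+q+p_1\ge2s,\qquad\text{(b) }\ \Pi+q+p_1+p_2\ge2s,\qquad\text{(c) }\ \Pi+p_v+p_1\ge2s .$$

If $u$ is a leaf, subtract a multiple of $D_1$ and then a multiple of $D_0$. Both satisfy (a) with equality.

If $u$ is thin, (12) gives the stronger inequality $2\Pi+\lambda+q\ge2s$. Subtract a multiple of $D_2$ and then a multiple of $D_0$. Both subtractions preserve this stronger inequality.

Either way the remainder satisfies (a)–(c), and it falls under one of the following three possibilities. Recall that $\Sigma=2\Pi+p_1+p_2+p_v$.

- **$\lambda=\Pi=0$.** Then $K=0$, and (a) gives $\Sigma\ge2q+2p_1\ge4s$.
- **$\lambda=q=0$.** Then $K=0$, and $\frac13\text{(a)}+\frac13\text{(b)}+\text{(c)}$ gives $\Sigma\ge\frac{10}3s$.
- **$p_1=0$.** Then $K\le\max\{\lambda/2,\ \lambda-p_2\}$. Using (3), the combination $\frac13\text{(a)}+\text{(b)}+\frac13\text{(c)}$ gives $\Sigma\ge\frac{10}3s+\frac13\lambda$. Likewise $\frac53\text{(b)}$ gives $\Sigma\ge\frac{10}3s+\frac23(\lambda-p_2)$.

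In each case the remainder is loose.

**Case 2: both $u$ and $v$ are thick.** By (12),
$$2\Pi+\lambda+2p_c\ge2s,\qquad2\Pi+\lambda+q_u+q_v\ge2s .$$
Both hold with equality for $D_3$. Subtract a multiple of $D_3$, so that one of $q_u,q_v,\Pi,p_c$ vanishes.

If $q_u=0$, the thick formula for $x_u$ is at least the thin one, and Case 1 applies with $u$ thin. The case $q_v=0$ is symmetric. In the other two cases we use $K\le\lambda/2$, which follows from (3).

- **$\Pi=0$.** Then $\Sigma\ge2(q_u+q_v+\lambda)\ge\max\{4s,2\lambda\}\ge\frac{10}3s+\frac13\lambda$.
- **$p_c=0$.** Adding (11) for $u$ and for $v$, and using (3), gives $2\Pi+\frac32(p_u+p_v)\ge4s+\lambda$. Two thirds of this inequality plus one third of $2\Pi+\lambda\ge2s$ gives $\Sigma\ge\frac{10}3s+\frac13\lambda$.

Again the remainder is loose.

**Case 3: neither $u$ nor $v$ is thick.** If $s\le0$, then (9) holds because every $x_z$ is at least $g(0)=\xi(\lambda/2)$. So let $s>0$.

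Suppose first that $s>\lambda$ and that one end, say $v$, is thin. Then (a)–(c) of Case 1 hold with $q=0$. Subtract a multiple of $D_0$, which preserves these inequalities and also $s>\lambda$.

If the remainder has $\lambda=0$, it is loose by the second possibility of Case 1. Otherwise one of its prices is zero, and by (11) each of the other two is at least $2s-\Pi$. Then $\Sigma\ge4s$, so some $\psi_z$ exceeds $\lambda/2$ and $K\le\lambda<s$. The remainder is loose in this case too.

It remains to treat the situation in which $s\le\lambda$ or both ends are leaves. We claim that $\psi$ dominates a convex combination of $(s,s,s)$ and the permutations of $(4s,0,0)$. This is clear if $\Pi\ge2s$. Otherwise put $t=s-\Pi/2$ and $t'=\min\{t,p_c,p_u,p_v\}$. By (11), the prices in increasing order dominate
$$(t',t',t')+(0,\ 2(t-t'),\ 2(t-t')).$$
Adding $2\pi$ proves the claim, since $t'/s+(t-t')/s+\Pi/(2s)=1$.

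By concavity it suffices to verify (9) for these two kinds of vectors. For $\psi=(s,s,s)$ every $x_z$ equals $g(s)$, so (9) holds with equality.

Finally let $\psi$ be a permutation of $(4s,0,0)$, which we realize by data with zero prices and $\Pi=2s$. These data are loose when $s\ge\lambda$. On each of $[0,\lambda/2]$ and $[\lambda/2,\lambda]$, the right side of (9) is linear in $s$ and the left side is concave. At $s=0$ we have equality. At $s=\lambda/2$, in units of $\lambda$,
$$\sum_zx_z^\gamma\ge\big(\tfrac{35}{12}-\delta\big)^\gamma+2\big(\tfrac34\big)^\gamma>4.14>3\big(\tfrac{17}{12}\big)^\gamma .$$
This proves (9) in all cases and completes the proof of Lemma 9. ∎
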